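# Model Selection for Segmentation When the Exponential Family Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the segmentation of $n$ independent observations when their exponential family is not known. For real data, we compute one partition from the ranks alone and prove that it satisfies a Hellinger oracle inequality in all families at once. The remainder for $K$ segments is $dK\log(en/K)$ when the likelihood ratios have at most $d$ monotone pieces, and we show that this is minimax. The usual univariate laws have $d\le2$, so for them, knowing the family does not improve the rate. We then study an arbitrary sample space on which a $d$-dimensional sufficient statistic is known but the log-partition function is not. The remainder becomes $K(d+\log(en/K))$, the minimax rate of estimation with a known family. All constants are numerical, and nothing is assumed about the true distribution, the parameter range or the segment lengths.

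## 1. Introduction

Segmentation by penalized likelihood starts with the choice of a distribution. This may be Gaussian [13], Poisson or negative binomial [6], or, as in the work of Cleynen and Lebarbier [7], a general exponential family:
$$Y_t\sim s_t,\qquad \frac{ds_t}{d\nu}=\exp\big[\theta_t\cdot T-A(\theta_t)\big],\qquad \theta_t\in\mathbb R^d,\quad 1\le t\le n .$$
One looks for a partition $m$ of $\{1,\dots,n\}$ on whose segments $\theta_t$ is nearly constant.

Theorem 2.1 of [7] bounds the Hellinger risk of the penalized maximum-likelihood estimator by the best sum of a Kullback–Leibler bias and a penalty of order $d|m|\log(en/|m|)$. It requires a compact parameter set, sufficient statistics with positive means, and segments of length at least a multiple of $\log^2n$. Its constants depend on $A$.

In that result all families share the shape of the penalty, but each has its own criterion and selects its own partition. We ask whether they can share the partition. Can one segment the data first, choose the family afterwards, and still obtain the oracle inequality?

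Earlier work falls into two groups. In the first, the family is given. Multiscale methods treat one-parameter families [11]. The theory of $\rho$-estimation [3, 4] removes regularity conditions and gives a Hellinger bias, with a logarithmic factor per parameter in its general bounds. It was applied to change-points in one-parameter families in [5]. For i.i.d. data, see also the minimum-distance estimators of [9].

In the second group, no family is given. The methods of [16, 20] compare distribution functions, and the kernel method of [2] satisfies an oracle inequality in a kernel norm. These distances can be much weaker than the Hellinger distance. Between the Poisson laws with small means $\eta$ and $2\eta$, the squared Kolmogorov distance and the squared distance of a bounded kernel are $O(\eta^2)$, while the squared Hellinger distance has order $\eta$. An unknown carrier $\nu$ was considered in [12] for a single change, and in [1] for the detection of one anomalous interval. To our knowledge, no Hellinger oracle inequality is available for a segmentation chosen without knowing the family.

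We prove such an inequality and determine its remainder. There are two obstacles. Without a likelihood, there is no obvious additive contrast. Moreover, comparing the two sides of a candidate change-point means comparing two mixtures, whose likelihood ratio has lost the structure of the family. We overcome both by comparing each segment, block by block, with mirror images of itself. The resulting contrast is additive, and its analysis only involves ratios between members of the family.

Several ingredients are borrowed. Least-squares fits of a density ratio were used for change detection in [15], and isotonic fits for the likelihood ratio order in [10]. Offset Rademacher processes come from [14], and penalties involving the logarithms of the segment lengths appear in [19]. Our refitting step follows the test-based estimators of Le Cam, Birgé and Baraud (see [3]).

Section 2 describes the procedure and states the results. Section 3 contains two exponential bounds, and Section 4 the proofs of the oracle inequalities. Section 5 treats the classic laws through their ranks, and Section 6 the case of a known sufficient statistic. Section 7 proves the lower bound.

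## 2. Model selection procedure

### 2.1. Penalized mirror contrast

Let $Y_1,\dots,Y_n$ be independent, with values in a measurable space $\mathcal Y$ and arbitrary laws $s=(s_1,\dots,s_n)$. We write $Pf=\int f\,dP$, and $c,C$ denote positive numerical constants that may change from line to line. For probabilities with densities $p,q$, set
$$h^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2,\qquad \Delta(P,Q)=\int\frac{(p-q)^2}{p+q},$$
so that $2h^2\le\Delta\le4h^2$. For sequences, $h^2(s,u)=\sum_th^2(s_t,u_t)$.

Let $\mathcal M_n$ be the set of all partitions of $\{1,\dots,n\}$ into intervals. The *bias* of an interval $J$ and of a partition $m$ are
$$B(s,J)=\frac1{|J|}\sum_{t,t'\in J}h^2(s_t,s_{t'}),\qquad B(s,m)=\sum_{J\in m}B(s,J).$$
If $x_t=\sqrt{s_t/2}$ is viewed in a Hilbert space and $\bar x_J$ is its mean over $J$, then $B(s,J)=2\sum_{t\in J}\|x_t-\bar x_J\|^2$. Hence
$$\min_{t'\in J}\sum_{t\in J}h^2(s_t,s_{t'})\le B(s,J)\le2\inf_Q\sum_{t\in J}h^2(s_t,Q),\tag{1}$$
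$$B(s,m)\le2B(u,m)+4h^2(s,u).\tag{2}$$
By (1), when the $s_t$ belong to some family, $B(s,m)$ is within a factor $2$ of the Hellinger bias of $m$ in that family, whichever it is.

A *scale* is a sequence $\mathcal L_1\subset\mathcal L_2\subset\cdots$ of classes of measurable functions $\mathcal Y\to[-\infty,+\infty]$, each containing $0$ and stable under $L\mapsto-L$. A set $\mathcal G$ of probabilities has *order at most $d$* if, for all $P,Q\in\mathcal G$, some $L\in\mathcal L_d$ is a version of $\log(dQ/dP)$. This means that $dQ/d(P+Q)=1/(1+e^{-L})$. We use two scales.

- **The monotone scale.** Here $\mathcal Y=\mathbb R$, and $L\in\mathcal L_d$ if $\mathbb R$ can be split into at most $d$ intervals on each of which $L$ is monotone.
- **The linear scale.** Real statistics $T_1,T_2,\dots$ are given, and $\mathcal L_d$ is the linear span of $1,T_1,\dots,T_d$. Any exponential family with sufficient statistic $(T_1,\dots,T_d)$ has order at most $d$, whatever its carrier.

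We bound the log-ratios by means of
$$\Psi(x)=1-\sqrt{\frac2{1+e^x}}\in[1-\sqrt2,\,1],\qquad \mathcal F_d=\{\Psi\circ L:\ L\in\mathcal L_d\}.$$
Our only hypothesis concerns the scale, not the data. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs.

**(H)** There are numbers $\lambda_d(\ell)\ge\max\{d,\log(1+\ell)\}$, nondecreasing in $\ell$, such that for all $y_1,\dots,y_\ell\in\mathcal Y$,
$$\mathbb E\exp\Big(\frac15\sup_{g\in\mathcal F_d}\sum_{i=1}^\ell\big[2\varepsilon_ig(y_i)-g^2(y_i)\big]\Big)\le e^{\lambda_d(\ell)} .$$

We also assume that suprema over $\mathcal F_d$ are measurable, which is clear for both scales. Put $\Lambda_d(m)=\sum_{J\in m}\lambda_d(|J|)$.

For two samples $X,X'$ of size $\ell$, define
$$W_d=\sup_{g\in\mathcal F_d}\sum_{i=1}^\ell\big[(2g-g^2)(X_i)-(2g+g^2)(X_i')\big],\qquad W=\sup_{d\ge1}\{W_d-70\lambda_d(\ell)\}.$$
For disjoint intervals $I,I'$ of equal length, $W(I,I')$ denotes this statistic computed from $(Y_t)_{t\in I}$ and $(Y_t)_{t\in I'}$.

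For an interval $H=\{a,\dots,b\}$ with $a<b$, let $t^*=a+b-t$ be the reflection of $H$, and let $H^-=\{t\in H:t<t^*\}$ be its left half. The *mirror contrast* of an interval $J$ is
$$\Gamma(J)=\max\Big\{0,\ \max_{H\subset J}\ \max_{\pi}\ \sum_{I\in\pi}W(I,I^*)\Big\},$$
where $\pi$ runs over the partitions of $H^-$ into intervals. Let $\Gamma(m)=\sum_{J\in m}\Gamma(J)$. Given an integer $r\ge1$, by default $r=1$, we select
$$\hat m\in\operatorname*{arg\,min}_{m\in\mathcal M_n}\ \{\Gamma(m)+50\Lambda_r(m)\}.\tag{3}$$

### 2.2. Main results

**Theorem 2.1.** *Assume (H). Let $m\in\mathcal M_n$ and $d\ge1$. Let $u$ be any sequence of probabilities which is constant on the segments of $m$ and whose values form a set of order at most $d$. For every $s$ and $\xi>0$, with probability at least $1-2e^{-\xi}$,*
$$B(s,\hat m)+\Lambda_r(\hat m)\le C\big[h^2(s,u)+\Lambda_d(m)+\Lambda_r(m)+\xi\big].$$

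Suppose now that a countable family $\mathcal G$ of order at most $r$ is chosen after $\hat m$ has been computed. Countability is no restriction for exponential families, which are separable for $h$. Fix versions $L_{P,Q}=-L_{Q,P}\in\mathcal L_r$ of the log-ratios, let $w_{P,Q}=\Psi\circ L_{P,Q}$, and set
$$D_J(P)=\sup_{Q\in\mathcal G}\sum_{t\in J}\big[(2w_{P,Q}-w_{P,Q}^2)(Y_t)-P(2w_{P,Q}+w_{P,Q}^2)\big].$$
On each $J\in\hat m$, let $\hat s_t=\hat P_J$, where $\hat P_J$ minimizes $D_J$ over $\mathcal G$ up to an error of $1$. Let $\mathcal S_m$ be the set of sequences in $\mathcal G^n$ that are constant on the segments of $m$.

**Theorem 2.2.** *Assume (H). For every such $\mathcal G$ and every $s$,*
$$\mathbb E\,h^2(s,\hat s)\le C\inf_{m\in\mathcal M_n}\big\{h^2(s,\mathcal S_m)+\Lambda_r(m)\big\}.$$

**Proposition 2.3.** *Hypothesis (H) holds*

*(a) for the monotone scale, with $\lambda_d(\ell)=3d\log(1+\ell)$;*

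*(b) for every linear scale, with $\lambda_d(\ell)=c_0d+\log(1+\ell)$, where $c_0\ge1$ is numerical.*

By concavity, $\sum_{J\in m}\log(1+|J|)\le|m|\log(en/|m|)$. This gives two corollaries, the first after integration in $\xi$.

**Corollary 2.4 (unknown family).** *For the monotone scale, $\hat m$ depends only on the ranks of the data and is computable in polynomial time. With $r=1$,*
$$\mathbb E\big[B(s,\hat m)+|\hat m|\big]\le C\inf_{d,\,m,\,u}\Big\{h^2(s,u)+d|m|\log\frac{en}{|m|}\Big\},$$
*where $(d,m,u)$ runs over all the triples of Theorem 2.1. With $r=2$, one and the same partition gives, for every family $\mathcal G$ of order at most $2$,*
$$\mathbb E\,h^2(s,\hat s)\le C\inf_m\Big\{h^2(s,\mathcal S_m)+|m|\log\frac{en}{|m|}\Big\}.$$

**Corollary 2.5 (unknown log-partition function).** *Let $T:\mathcal Y\to\mathbb R^d$, and use the linear scale with $r=d$. Then $\hat m$ depends only on $T(Y_1),\dots,T(Y_n)$. For every exponential family with sufficient statistic $T$,*
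$$\mathbb E\,h^2(s,\hat s)\le C\inf_m\Big\{h^2(s,\mathcal S_m)+|m|\Big(d+\log\frac{en}{|m|}\Big)\Big\}.$$

**Remark 2.6.** The Kullback–Leibler divergence dominates $2h^2$. Corollary 2.5 therefore gives, for our estimator, the inequality of [7] without any of its assumptions, and with a sum in place of the product $d\log(en/|m|)$. The bounds are also robust: replacing $N$ of the laws $s_t$ by arbitrary ones changes $h^2(s,u)$ by at most $N$.

**Remark 2.7.** The truth need not be piecewise constant. Suppose that the $s_t$ form a set of order at most $d$ in the monotone scale, and let $V=\sum_th(s_t,s_{t+1})$. Cutting whenever the accumulated variation exceeds $V/K$ gives a sequence $u$ with at most $K$ segments and $h^2(s,u)\le nV^2/K^2$. For $n\ge2$, the first bound of Corollary 2.4 is then at most $C[(nV^2)^{1/3}(d\log n)^{2/3}+d\log n]$. Neither $V$, nor $d$, nor the family is known to the procedure.

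The product in Corollary 2.4 cannot be replaced by a sum.

**Theorem 2.8.** *Let $K\ge3$, $d\ge1$ and $n/K\ge\max(C,d^8)$. Every data-driven partition $\tilde m$ satisfies*
$$\sup_s\ \mathbb E\big[B(s,\tilde m)+|\tilde m|\big]\ge c\,dK\log(n/K).$$
*The supremum is over sequences with at most $K$ segments whose values have order at most $d$ in the monotone scale. For $d=1$, it may be restricted to Gaussian laws of variance one.*

## 3. Exponential bounds

In this section $X_1,\dots,X_\ell,X'_1,\dots,X'_\ell$ are independent, $X_i$ has law $R_i$, and $X_i'$ has law $R_i'$.

### 3.1. Control of $W$ from above

**Lemma 3.1.** *Assume (H), and let $\eta=\sum_ih^2(R_i,R_i')$. Then*
$$\mathbb Ee^{W_d/20}\le e^{\lambda_d(\ell)/2+2\eta},\qquad \mathbb Ee^{W/20}\le(1+\ell)^{-2}e^{2\eta}.$$

*Proof.* Let $\bar{\mathbb P}$ be the law obtained by swapping each pair $(X_i,X_i')$ independently with probability $1/2$. Under $\bar{\mathbb P}$, the variable $W_d$ is distributed as
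$$\sup_{g\in\mathcal F_d}\Big\{\sum_i\big[2\varepsilon_ig(X_i)-g^2(X_i)\big]+\sum_i\big[-2\varepsilon_ig(X'_i)-g^2(X'_i)\big]\Big\}.$$
Bound this by the sum of two suprema. Conditionally on the samples, the Cauchy–Schwarz inequality and (H) give $\bar{\mathbb E}e^{W_d/10}\le e^{\lambda_d(\ell)}$.

The density of $\mathbb P$ with respect to $\bar{\mathbb P}$ is a product of factors $\rho_i$ that are independent under $\bar{\mathbb P}$. They satisfy
$$\bar{\mathbb E}\rho_i^2=1+\tfrac12\Delta(R_i\otimes R_i',\,R_i'\otimes R_i)\le1+4h^2(R_i,R_i').$$
A second application of Cauchy–Schwarz proves the first bound. The second follows by summing over $d$, because
$$\sum_de^{-3\lambda_d(\ell)}\le(1+\ell)^{-2}\sum_de^{-d}\le(1+\ell)^{-2}.\qquad\square$$

### 3.2. Control of $W$ from below

Let $L$ be a version of $\log(dQ/dP)$, and put $\mu=(P+Q)/2$, $z=\tanh(L/2)$ and $w=\Psi\circ L$. Then
$$dQ=(1+z)\,d\mu,\quad dP=(1-z)\,d\mu,\quad \Delta(P,Q)=2\mu z^2,\quad w=1-\sqrt{1-z},\quad z=2w-w^2.\tag{4}$$
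In particular $zw\ge w^2$ and $|z|\le(1+\sqrt2)|w|$. The latter implies $\mu w^2\ge h^2(P,Q)/6$.

**Lemma 3.2.** *If $\{P,Q\}$ has order at most $d$, then*
$$20\log\mathbb Ee^{-W/20}\le-\frac\ell6h^2(P,Q)+91\sum_i\big[h^2(R_i,Q)+h^2(R_i',P)\big]+70\lambda_d(\ell).$$

*Proof.* Take $g=w$ in the supremum defining $W_d$. The functions $\pm2w-w^2$ are bounded in absolute value by $3|w|\le3$, and $e^x\le1+x+\frac59x^2$ for $x\le3/20$. Hence, with $f_\pm=\pm2w-\frac54w^2$,
$$20\log\mathbb Ee^{-W/20}\le-\sum_i(R_if_++R_i'f_-)+70\lambda_d(\ell).$$
By (4),
$$Qf_++Pf_-=4\mu(zw)-\tfrac52\mu w^2\ge\tfrac32\mu w^2.$$

For densities $a,b$ we have $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$. Since $|f_\pm|\le\frac{13}4|w|\le\frac{13}4$, any two laws $R,S$ satisfy
$$|Rf_\pm-Sf_\pm|\le\tfrac{13}2h^2(R,S)+\tfrac{13}{\sqrt2}\,h(R,S)\sqrt{Sw^2}\le91h^2(R,S)+\tfrac14Sw^2 .$$
Apply this to $(R_i,Q)$ and to $(R_i',P)$. We obtain
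$$R_if_++R_i'f_-\ge\mu w^2-91\big[h^2(R_i,Q)+h^2(R_i',P)\big],$$
and the lemma follows from $\mu w^2\ge h^2(P,Q)/6$. $\square$

## 4. Proof of our main results

Since $\sum_{\ell\ge1}(1+\ell)^{-2}<1$, induction on the length shows that, for any fixed interval,
$$\sum_\pi\prod_{I\in\pi}(1+|I|)^{-2}\le1,\tag{5}$$
where $\pi$ runs over its partitions into intervals. In particular $\sum_{m'\in\mathcal M_n}e^{-2\Lambda_r(m')}\le1$.

Throughout this section, $(d,m,u)$ is as in Theorem 2.1.

### 4.1. Control of the contrast at $m$

**Proposition 4.1.** $\ 20\log\mathbb Ee^{\Gamma(m)/20}\le80h^2(s,u)+40\Lambda_r(m)$.

*Proof.* Let $J\in m$. Since $u$ is constant on $J$, every $H\subset J$ satisfies
$$\sum_{t\in H^-}h^2(s_t,s_{t^*})\le2\sum_{t\in J}h^2(s_t,u_t).$$
For fixed $(H,\pi)$, the variables $W(I,I^*)$, $I\in\pi$, use disjoint observations and are independent. Bound the maximum of the exponentials by their sum. Then apply Lemma 3.1, pairing $t$ with $t^*$, and use (5). This gives
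$$\mathbb Ee^{\Gamma(J)/20}\le\Big[1+\binom{|J|}2\Big]\exp\Big(4\sum_{t\in J}h^2(s_t,u_t)\Big).$$
The bracket is at most $(1+|J|)^2\le e^{2\lambda_r(|J|)}$. Multiplying over $J\in m$ concludes the proof. $\square$

### 4.2. Control of the contrast at an arbitrary partition

The next lemma shows that a single reflection captures a fixed fraction of the bias.

**Lemma 4.2.** *If $B(u,J)>0$, there is an interval $H\subset J$ such that*
$$\sum_{t\in H^-}h^2(u_t,u_{t^*})\ge B(u,J)/4 .$$

*Proof.* Identify $J$ with $\{1,\dots,N\}$. For $1\le j\le N$, let $\sigma_j$ reverse each of the intervals $\{1,\dots,j\}$ and $\{j+1,\dots,N\}$. Then $\sigma_j(t)\equiv j+1-t\pmod N$. As $j$ varies, $\sigma_j(t)$ visits each point of $J$ exactly once.

The average over $j$ of $\sum_th^2(u_t,u_{\sigma_j(t)})$ is therefore $B(u,J)$, and for some $j$ the sum is at least $B(u,J)$. This sum is twice the total of the two sums attached to the reversed intervals. One of them is thus at least $B(u,J)/4$. $\square$

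**Proposition 4.3.** *For every $m'\in\mathcal M_n$,*
$$20\log\mathbb Ee^{-\Gamma(m')/20}\le-\tfrac1{24}B(u,m')+91h^2(s,u)+280\Lambda_d(m).$$

*Proof.* For the segments $J\in m'$ with $B(u,J)=0$, we only use $\Gamma(J)\ge0$.

For each other $J$, take $H$ from Lemma 4.2. Let $\pi$ consist of the nonempty intervals
$$I=H^-\cap J_1\cap(J_2\cap H)^*,\qquad J_1,J_2\in m .$$
These choices are deterministic, and $u$ is constant on each $I$ and on each $I^*$.

The right endpoint of $I$ is that of $H^-\cap J_1$ or that of $H^-\cap(J_2\cap H)^*$. Charge $I$ to $J_1$ in the first case and to $J_2$ otherwise. Each segment of $m$ is charged at most twice, and only by intervals no longer than itself. Hence
$$\sum_{I\in\pi}\lambda_d(|I|)\le2\sum_{J_0\in m:\ J_0\cap J\ne\emptyset}\lambda_d(|J_0|).$$
By independence and Lemma 3.2,
$$20\log\mathbb Ee^{-\Gamma(J)/20}\le-\frac{B(u,J)}{24}+91\sum_{t\in J}h^2(s_t,u_t)+140\sum_{J_0\in m:\ J_0\cap J\neq\emptyset}\lambda_d(|J_0|).$$

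An interval $J$ with $B(u,J)>0$ is not contained in a segment of $m$. If it meets $J_0\in m$, it therefore contains an endpoint of $J_0$. So each $J_0$ meets at most two such $J\in m'$. The variables $\Gamma(J)$, $J\in m'$, are independent, and summing over $J$ proves the claim. $\square$

### 4.3. Proof of Theorem 2.1

By Markov's inequality and Proposition 4.1, with probability at least $1-e^{-\xi}$,
$$\Gamma(m)\le80h^2(s,u)+40\Lambda_r(m)+20\xi .$$
By Proposition 4.3, a union bound and (5), with probability at least $1-e^{-\xi}$, all $m'\in\mathcal M_n$ satisfy
$$\Gamma(m')\ge\tfrac1{24}B(u,m')-91h^2(s,u)-280\Lambda_d(m)-40\Lambda_r(m')-20\xi .$$
Take $m'=\hat m$ and use (3). On the intersection of the two events,
$$\tfrac1{24}B(u,\hat m)+10\Lambda_r(\hat m)\le171h^2(s,u)+280\Lambda_d(m)+90\Lambda_r(m)+40\xi .\tag{6}$$
The theorem follows from (2). $\square$

### 4.4. Proof of Theorem 2.2

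We first show that, for all $P,Q\in\mathcal G$,
$$|J|\,h^2(P,Q)\le2\big[D_J(P)+D_J(Q)\big].\tag{7}$$
Let $w=w_{P,Q}$ and $w'=w_{Q,P}$. Everywhere on $\mathcal Y$ we have $2w-w^2=z$ and $2w'-w'^2=-z$. Use $Q$ in the supremum defining $D_J(P)$, and $P$ in the one defining $D_J(Q)$. The data cancel, which leaves
$$D_J(P)+D_J(Q)\ge|J|\big[\Delta(P,Q)-2Pw^2-2Qw'^2\big].$$
With $a=\sqrt{1-z}\le\sqrt2$, we have $(1-z)w^2=z^2a^2/(1+a)^2\le0.35z^2$. Thus $2Pw^2\le0.35\Delta$, and similarly $2Qw'^2\le0.35\Delta$. Since $0.3\Delta\ge h^2/2$, this proves (7).

Fix $m$ and $u\in\mathcal S_m$. By (1), for each interval $J$ there is a value $P_J$ of $u$ with $\sum_{t\in J}h^2(u_t,P_J)\le B(u,J)$. Consequently
$$\beta_J:=\sum_{t\in J}h^2(s_t,P_J)\le2\sum_{t\in J}h^2(s_t,u_t)+2B(u,J).\tag{8}$$

Let $X'$ be an independent sample of size $|J|$ from $P_J$. Then $D_J(P_J)$ is at most the conditional expectation, given $Y$, of the statistic $W_r$ computed from $(Y_t)_{t\in J}$ and $X'$. Jensen's inequality and Lemma 3.1 give
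$$\mathbb Ee^{D_J(P_J)/20}\le e^{\lambda_r(|J|)/2+2\beta_J}.$$
By independence and (5), with probability at least $1-e^{-\xi}$, all $m'\in\mathcal M_n$ satisfy
$$\sum_{J\in m'}D_J(P_J)\le50\Lambda_r(m')+40\sum_{J\in m'}\beta_J+20\xi .\tag{9}$$

By (7) and the definition of $\hat P_J$,
$$\sum_{t\in J}h^2(s_t,\hat P_J)\le2\beta_J+8D_J(P_J)+4 .$$
Sum over $J\in\hat m$ and use (8) and (9) to obtain
$$h^2(s,\hat s)\le C\big[h^2(s,u)+B(u,\hat m)+\Lambda_r(\hat m)+\xi\big].$$
Now apply (6) with $d=r$, integrate in $\xi$, and take the infimum over $(m,u)$. $\square$

## 5. Characteristics of classic laws

### 5.1. Orders in the monotone scale

The table bounds the order of the usual families. For laws with a density, the bound comes from counting the sign changes of the derivative of $\theta\cdot T$. A parameter marked as fixed must be constant in time, but it need not be known when $\hat m$ is computed.

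| Distribution | Sufficient statistic | Order at most |
|---|---|---|
| Poisson, exponential | $y$ | 1 |
| Binomial (fixed size), negative binomial (fixed dispersion) | $y$ | 1 |
| Pareto (fixed scale) | $\log y$ | 1 |
| Weibull (fixed shape $k$) | $y^k$ | 1 |
| Laplace (fixed centre $\mu$) | $\lvert y-\mu\rvert$ | 2 |
| Gaussian | $(y,y^2)$ | 2 |
| Gamma | $(y,\log y)$ | 2 |
| Beta | $(\log y,\log(1-y))$ | 2 |
| Polynomial of degree $d$ | $(y,\dots,y^d)$ | $d$ |
| Categorical on $d+1$ values | indicators | $d$ |

All the laws in Table 1 of [7] have order at most $2$. Every family with monotone likelihood ratio has order $1$, whether or not it is exponential.

### 5.2. Verification of hypothesis (H)

Let $G$ be a standard Gaussian vector. Writing $G_i=\varepsilon_i|G_i|$ and applying Jensen's inequality, we get
$$\mathbb E\Phi(\varepsilon)\le\mathbb E\Phi\big(\sqrt{\pi/2}\,G\big)\quad\text{for every convex }\Phi.\tag{10}$$

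Let $\Pi$ be the projection onto the cone of nondecreasing vectors of $\mathbb R^N$. We use a classical result [17, Sections 2.3–2.4]: $\|\Pi G\|^2$ is chi-square with a random number $Z$ of degrees of freedom, distributed as the number of cycles of a uniform permutation of $N$ elements. Therefore
$$\mathbb Ee^{\frac38\|\Pi G\|^2}=\mathbb E2^Z=\prod_{j=1}^N\Big(1+\frac1j\Big)=N+1 .$$
The function $\|\Pi x\|^2=\sup_v(2\langle x,v\rangle-\|v\|^2)$, with $v$ in the cone, is convex and homogeneous of degree two. Since $\pi/10<3/8$, inequality (10) gives $\mathbb Ee^{\|\Pi\varepsilon\|^2/5}\le N+1$. The same bound holds for nonincreasing vectors.

Sort $y_1,\dots,y_\ell$. For $g\in\mathcal F_d$, the vector $(g(y_i))$ is monotone on each of $d$ consecutive, possibly empty, blocks. There are at most $2^d(1+\ell)^{d-1}\le(1+\ell)^{2d}$ choices of blocks and directions. For each choice, the supremum in (H) is at most a sum of $d$ independent squared projections, and its exponential moment is at most $(1+\ell)^d$. Summing over the choices proves Proposition 2.3(a). $\square$

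### 5.3. Computation

We have
$$W_d=2\ell-\min_{g\in\mathcal F_d}\sum_i\big[(1-g(X_i))^2+(1+g(X_i'))^2\big].$$
This is a piecewise isotonic regression of the labels $\pm1$ on the pooled sample, with values clipped to $[1-\sqrt2,1]$. It depends only on the ranks, with ties kept as ties.

The penalty $70\lambda_d(\ell)$ is linear in $d$. The pool-adjacent-violators algorithm, run from each starting point and followed by dynamic programming, thus gives $W$ in $O(\ell^2)$ operations. There are $O(n^3)$ pairs $(I,I^*)$. A dynamic program for each centre of reflection gives all the $\Gamma(J)$, and a last one solves (3). The total cost is $O(n^5)$. This completes the proof of Corollary 2.4.

## 6. Particular case of a known sufficient statistic

A direct Vapnik–Chervonenkis bound would give (H) for the linear scale with $\lambda_d(\ell)$ of order $d\log\ell$. The next lemma removes the logarithm. With $D=d+1$, it implies Proposition 2.3(b). We apply $\Psi$ to vectors coordinatewise.

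**Lemma 6.1.** *Let $D\ge1$, and let $V\subset\mathbb R^N$ be a subspace of dimension at most $D$. Then*
$$\mathbb E\exp\Big(\frac15\sup_{v\in V}\big[2\langle\varepsilon,\Psi(v)\rangle-\|\Psi(v)\|^2\big]\Big)\le e^{CD}.$$

The function $\Psi$ is increasing and $1$-Lipschitz, vanishes at $0$, and satisfies $\Psi'\ge1/7$ on $[-1,1]$. Hence $\min(1,x^2)\le50\Psi(x)^2$.

Besides Gaussian concentration and the Sudakov–Fernique inequality, we use the standard bound
$$\mathbb E\sup_{v\in V}\sum_{j\in O}G_j\Psi(v_j)\le C\sqrt{D|O|},\qquad O\subset\{1,\dots,N\}.\tag{11}$$
It is Dudley's entropy bound for a bounded VC-subgraph class of index at most $D+2$ [18, Corollary 2.2.8, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18].

Put $\vartheta=\frac25\sqrt{\pi/2}$. For $k\ge D$, let
$$A_k=\{v\in V:\|\Psi(v)\|^2\le k\},\qquad X_k=\sup_{v\in A_k}\langle G,\Psi(v)\rangle .$$
The main step is to prove that
$$\log\mathbb Ee^{\vartheta X_k}\le C\sqrt{kD}+\vartheta^2k/2.\tag{12}$$

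### 6.1. Control of the leverages

For $S\subset\{1,\dots,N\}$, define
$$\tau_j(S)=\sup\Big\{v_j^2:\ v\in V,\ \sum_{i\in S}v_i^2\le1\Big\}\in[0,\infty],\qquad \Sigma(S)=\sum_{j=1}^N\min(1,\tau_j(S)).$$
Let $p=D/(2k)\le1/2$. If $S$ contains each element of a set $U$ independently with probability $p$, and no other element, then
$$\mathbb E\sum_{j\in U}\min(1,\tau_j(S))\le2D/p=4k.\tag{13}$$

The argument is the one used for uniform row sampling in [8]. For $j\in S$, the $\tau_j(S)$ are the diagonal entries of the orthogonal projector onto the restriction of $V$ to $S$, so their sum is at most $D$. Rescaling a feasible $v$ by $(1+v_j^2)^{-1/2}$ shows that $\tau_j(S\cup\{j\})\ge\frac12\min(1,\tau_j(S))$. Finally, for $j\in U$,
$$p\,\mathbb E\,\tau_j(S\cup\{j\})=\mathbb E\big[\tau_j(S)\mathbf 1_{j\in S}\big].$$
Summing over $j\in U$ gives (13).

### 6.2. Control of $X_k$

Let $S$ contain each element of $\{1,\dots,N\}$ independently with probability $p$. Fix $v\in A_k$ and let $U=\{i:|v_i|\le1\}$. Then $|U^c|+\sum_{i\in U}v_i^2\le50k$, so that
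$$\mathbb P(S\subset U)\ge e^{-2p|U^c|}\ge e^{-50D}.$$
Conditionally on $S\subset U$, the mean of $\sum_{i\in S}v_i^2$ is at most $25D$. By (13), the conditional mean of $\Sigma(S)$ is at most $54k$. Markov's inequality shows that, with probability at least $e^{-50D}/2$,
$$\sum_{i\in S}v_i^2\le100D\qquad\text{and}\qquad\Sigma(S)\le216k .$$

Let $X_{k,S}$ be the supremum of $\langle G,\Psi(v)\rangle$ over those $v\in A_k$ with $\sum_{i\in S}v_i^2\le100D$. For every value of $G$ and every $v\in A_k$, we have shown that
$$e^{\vartheta\langle G,\Psi(v)\rangle}\le2e^{50D}\,\mathbb E_S\big[\mathbf 1_{\Sigma(S)\le216k}\,e^{\vartheta X_{k,S}}\big].$$
The right side does not depend on $v$. Hence
$$\mathbb Ee^{\vartheta X_k}\le2e^{50D}\max_{S:\ \Sigma(S)\le216k}\mathbb Ee^{\vartheta X_{k,S}}.\tag{14}$$

Fix such an $S$ and let $O=\{j:\tau_j(S)>1\}$. Since $|O|\le216k$, inequality (11) bounds the contribution of $O$ to $\mathbb EX_{k,S}$ by $C\sqrt{kD}$.

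Outside $O$, the Sudakov–Fernique inequality lets us replace $\Psi(v_j)$ by $v_j$. For $j\notin O$, the linear form $v\mapsto v_j$ has squared norm $\tau_j(S)$ with respect to the Euclidean seminorm $(\sum_{i\in S}v_i^2)^{1/2}$ on $V$. These coordinates therefore contribute at most
$$\Big(100D\sum_{j\notin O}\tau_j(S)\Big)^{1/2}\le C\sqrt{kD}.$$

Thus $\mathbb EX_{k,S}\le C\sqrt{kD}$. As $X_{k,S}$ is a $\sqrt k$-Lipschitz function of $G$, Gaussian concentration gives
$$\log\mathbb Ee^{\vartheta X_{k,S}}\le\vartheta\,\mathbb EX_{k,S}+\vartheta^2k/2.$$
Together with (14) and $D\le k$, this proves (12).

### 6.3. Proof of Lemma 6.1

Apply (10), and split $V$ according to the position of $\|\Psi(v)\|^2$ among the values $k_j=(4/3)^jD$. The expectation in the lemma is at most
$$\mathbb Ee^{\vartheta X_D}+\sum_{j\ge1}e^{-0.15k_j}\,\mathbb Ee^{\vartheta X_{k_j}}.$$
Since $\vartheta^2/2=\pi/25<0.13$, inequality (12) bounds this by
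$$e^{CD}+\sum_{j\ge1}\exp\big(C\sqrt{k_jD}-0.02k_j\big).$$
Now $C\sqrt{k_jD}\le0.01k_j+25C^2D$, and $\sum_je^{-0.01k_j}$ is bounded by a numerical constant. The lemma follows. $\square$

## 7. Optimality of the remainders

### 7.1. Proof of Theorem 2.8

Let $x=n/K$, which we may take as large as needed, and set
$$k_0=\lfloor(K-1)/2\rfloor\ge K/4,\qquad \ell=\lceil\sqrt x\rceil,\qquad M=\lfloor\sqrt x/4\rfloor .$$
Since $2k_0M\ell\le n$, we can place $k_0M$ disjoint *slots* of length $2\ell$ in $\{1,\dots,n\}$. Group them into $k_0$ blocks of $M$ slots.

Below we construct a law $P$ and a finite set of laws $Q_\omega$, together of order at most $d$, such that
$$\ell h^2(P,Q_\omega)\ge cd\log x,\qquad \kappa:=\mathrm{KL}\big(\mathbb E_\omega Q_\omega^{\otimes\ell}\,\big\|\,P^{\otimes\ell}\big)\le\tfrac1{10}\log x,\tag{15}$$
where $\omega$ is uniform.

Independently in each block $b$, draw a uniform slot $j_b$ and a uniform $\omega_b$. Let $s_t=Q_{\omega_b}$ on the second half of slot $j_b$, and let $s_t=P$ everywhere else. Then $s$ has at most $2k_0+1\le K$ segments.

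Let $\mathcal A_b$ be the set of slots of block $b$ that are not contained in a segment of $\tilde m$. We have $\sum_b|\mathcal A_b|\le|\tilde m|$. The variance formula for $B$ shows that $B(s,\cdot)$ is superadditive over disjoint intervals. The bias of slot $j_b$ is $\ell h^2(P,Q_{\omega_b})$. Hence
$$B(s,\tilde m)+|\tilde m|\ge\sum_b\big[\ell h^2(P,Q_{\omega_b})\mathbf 1_{j_b\notin\mathcal A_b}+|\mathcal A_b|\big].\tag{16}$$

The blocks are independent, so the mutual information between $j_b$ and the data is at most $\kappa$. If $j_b$ were independent of the data, the event
$$\mathcal E_b=\{j_b\in\mathcal A_b,\ |\mathcal A_b|\le\sqrt M\}$$
would have probability at most $M^{-1/2}$. Fano's inequality gives, for large $x$,
$$\mathbb P(\mathcal E_b)\le\frac{\kappa+\log2}{\frac12\log M}\le\frac12 .$$
Outside $\mathcal E_b$, the $b$-th term of (16) is at least $\min(cd\log x,\sqrt M)$. Since $d\le x^{1/8}$, we have $\sqrt M\ge d\log x$ for large $x$. Taking expectations in (16) proves the theorem, provided that (15) can be met.

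*Case $d\le6$.* Take $P=\mathcal N(0,1)$ and the single alternative $Q=\mathcal N(\eta,1)$, with $\eta^2=\log x/(5\ell)$. Then $\kappa=\frac1{10}\log x$, and $h^2(P,Q)=1-e^{-\eta^2/8}\ge\eta^2/16$.

*Case $d\ge7$.* Let $k=\lfloor(d-1)/6\rfloor\ge d/12$ and $R=\lceil2\ell/(k\log x)\rceil$. For large $x$,
$$x^{1/4}\le R\le\frac{4\ell}{k\log x}.$$
Let $P$ be uniform on $[0,1]$, and split $[0,1]$ into $kR$ equal cells indexed by $(i,j)$, with $i\le k$ and $j\le R$. Let $\phi_{i,j}$ equal $1/2$ on the first half of cell $(i,j)$, equal $-1/2$ on its second half, and vanish elsewhere. For $\omega\in\{1,\dots,R\}^k$, give $Q_\omega$ the density $1+\sum_i\phi_{i,\omega_i}$.

All the likelihood ratios are step functions with at most $6k+1\le d$ pieces. Moreover $\Delta(P,Q_\omega)\ge1/(10R)$, so that $\ell h^2(P,Q_\omega)\ge k\log x/160$. Finally, bounding $\kappa$ by the logarithm of the second moment of the likelihood ratio,
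$$e^\kappa\le\mathbb E_{\omega,\omega'}\Big(1+\frac{\#\{i:\omega_i=\omega_i'\}}{4kR}\Big)^\ell\le\Big(1+\frac{e^{\ell/(4kR)}}R\Big)^k\le\exp\Big(\frac{kx^{1/8}}R\Big)\le e .$$
This gives (15). $\square$

### 7.2. Comparison of the rates

In the range of Theorem 2.8, the minimax value of $\mathbb E[B(s,\tilde m)+|\tilde m|]$ has order $dK\log(n/K)$. One rank-based partition attains it for all $K$ and $d$ at once.

The case $d=1$ also bounds the estimation risk in the known Gaussian family. Given an estimator $\tilde s$, let $\tilde m$ be the partition of a $K$-segment sequence nearest to $\tilde s$, up to an error of $1$ in $h$. By (1), $B(s,\tilde m)\le16h^2(s,\tilde s)+4$. The minimax risk is therefore at least $cK\log(n/K)$ for large $n/K$, which matches the second bound of Corollary 2.4.

The same proof applies to Gaussian means in $\mathbb R^d$. There the classical parametric bound $cKd$ also holds when $n\ge Kd$. So the rate of Corollary 2.5 cannot be improved in general, even if the family is fully known.

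Not knowing the sufficient statistic does have a cost. For $K=3$, each sequence used in Section 7.1 takes two values, so it lies in a one-parameter exponential family with $T=\log(dQ_\omega/dP)$. If $T$ is given, Theorem 2.1 bounds the loss of the partition by $C\log n$. If not, the minimax loss is at least $cd\log n$. Some restriction on the shape of $T$ is thus necessary.

## 8. Conclusion

The log-partition function is not needed to choose a segmentation at the optimal rate. For the usual univariate laws the sufficient statistic is not needed either, since the ranks are enough. The family enters only when a distribution is fitted on each segment. The product $d|m|\log(en/|m|)$ found in [7] can be improved when the sufficient statistic is known. It is the minimax price when one only knows that the likelihood ratios have $d$ monotone pieces.

These results concern rates. Our numerical constants are far too large for direct use, and the $O(n^5)$ algorithm is not suited to long sequences. For the linear scale, each $W_d$ requires a non-convex optimization, for which we make no complexity claim. The lower bound is proved only for $n/K\ge\max(C,d^8)$.
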